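# How good must an imputation be to predict with missing values?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples does a poor imputation cost? With unlimited data it costs nothing, since nearly any imputation can be followed by a Bayes optimal regression. With limited data, general guarantees grow with the number of missing-value patterns, up to $2^d$, and do not say what a better imputation gains. We give a sharp answer. Let each pattern have its own regression model, of complexity $V$, and let a random imputer have Kullback–Leibler error $\kappa$. For values missing completely at random, $n$ incomplete rows give an excess risk of order $V/n+\sqrt{V\kappa/n}$, up to a logarithm. The number of patterns does not appear. The second term, the geometric mean of the complete-data rate and the imputation error, is optimal in the worst case. It is attained by tuning the imputed values of the training set on a validation loss, and follows from an inequality valid for every learner, imputer and missingness mechanism. We deduce that mean squared imputation error enters the sample complexity only through a logarithm, and we obtain a new minimax rate for smooth regression. Finally, imputing without consulting the learner can require exponentially more rows than tuning. These guarantees are statistical: a general polynomial-time version would learn noisy parities.

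## 1 Introduction

A table with holes is usually filled in before a predictor is trained on it. In the large-sample limit, this practice is well understood. Constant imputation is consistent [Josse et al., 2019; Bertsimas et al., 2021]. Le Morvan et al. [2021] proved that almost every smooth imputation is consistent, under any missingness mechanism. They also argued that imputation and regression should be learned together, and left the finite-sample behavior open.

The obstacle in finite samples is that the Bayes predictor consists of one sub-model per missing-value pattern [Le Morvan et al., 2020]. With fifty covariates, each missing half of the time, the pattern of a test row has almost never been seen in training. Existing analyses either pay for this or assume it away. The rates of Ayme et al. [2022] for linear sub-models grow with an entropy of the pattern distribution. Those of Ma et al. [2025] for neural networks grow with the number of groups of patterns that share a sub-model. Linear problems allow sharing through second moments [Ayme et al., 2023; Risebrow and Berrett, 2026]. Estimating the joint density requires a model for that density [Chérief-Abdellatif and Näf, 2026; Basteri et al., 2026].

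Meanwhile, benchmarks report that large gains in imputation accuracy bring small gains in prediction [Le Morvan and Varoquaux, 2024]. Methods that train the imputed values for the task keep appearing [Liu et al., 2026; Salvador et al., 2026]. Two questions remain. At what rate can imputation quality be traded for sample size? Does joint training achieve anything that two separate steps cannot?

We answer both, for arbitrary non-linear sub-models and arbitrarily dependent covariates:

- Any imputer, once tuned on a validation loss, *competes with every other imputer*, including the one that draws from the true law of the missing values. The price is the Kullback–Leibler (KL) divergence between the two. This holds for all learners and all mechanisms.
- For values missing completely at random, the excess risk is $\tilde O(V/n+\sqrt{V\kappa/n})$, *whatever the number of patterns*. We prove a matching lower bound.
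- For Lipschitz sub-models, the mean squared error of an imputation enters the sample size through a logarithm, and this logarithm is needed. For Hölder sub-models, we determine the minimax rate up to a logarithm.
- A completion rule that does not consult the learner can need $2^{\Omega(d)}$ rows where tuning needs $O(d)$.

## 2 Problem setting

**Notations.** Let $(X_i,M_i,Y_i)_{i\le n}$ be independent copies of $(X,M,Y)\in\mathbb R^d\times\{0,1\}^d\times[-1,1]$, with $n\ge4$ even. The entry $X_j$ is missing when $M_j=1$. A pattern $m$ has probability $p_m$, observed indices $obs(m)$ and missing indices $mis(m)$. We put $k=\mathbb E|mis(M)|$. The incomplete row is $\widetilde X=(X_{obs(M)},M)$, and only the pairs $(\widetilde X_i,Y_i)$ are available. We write $[q]=\{1,\dots,q\}$. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise.

**Assumptions.** Boundedness of $Y$ is the only standing assumption on the data. The mechanism is *missing completely at random* (MCAR) if $M$ is independent of $(X,Y)$. It is *missing at random* (MAR) if $P(M=m\mid X,Y)$ depends only on $X_{obs(m)}$. All maps are measurable, and empirical risk minimizers are assumed to exist.

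### 2.1 Imputers and learners

**Bayes predictor.** The target is $\tilde f^\star(\widetilde X)=\mathbb E[Y\mid\widetilde X]$. For the square loss, a predictor $f$ has excess risk
$$\mathcal E(f)=\mathbb E\big[(f(\widetilde X)-\tilde f^\star(\widetilde X))^2\big].$$
Under MAR, the restriction of $\tilde f^\star$ to pattern $m$ is the *sub-model* $f_m=\mathbb E[Y\mid X_{obs(m)}]$.

**Definition 1 (Imputer).** An imputer is a conditional law $Q(\cdot\mid\widetilde X,Y)$ for the missing entries. The *true imputer* $Q^\star$ is the law of $X_{mis(M)}$ given $(\widetilde X,Y)$. We set
$$\kappa(Q'\|Q)=\mathbb E\Big[\mathrm{KL}\big(Q'(\cdot\mid\widetilde X,Y)\,\|\,Q(\cdot\mid\widetilde X,Y)\big)\Big],\qquad \kappa(Q)=\kappa(Q^\star\|Q).$$

The error $\kappa(Q)$ is the excess log-loss of $Q$ per row. Imputers will only be applied to training rows, so they may use $Y$. An imputer fitted on separate data is covered by conditioning on those data.

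**Definition 2 (Learner).** A learner $\mathcal A$ maps a table $D=(x_i,m_i,y_i)_{i\le N}$ with complete $x_i\in\mathbb R^d$ to a predictor $\mathcal A_D$, defined on incomplete rows and valued in $[-1,1]$. We denote by $r_N(Q)$ the expectation of $\mathcal E(\mathcal A_D)$ when $D$ consists of $N$ independent rows, each completed by a draw from $Q$.

Thus $r_N(Q)$ is the excess risk of a two-step procedure. The quantity $r_N(Q^\star)$ is the excess risk that the learner would have if nothing were missing from its $N$ training rows.

## 3 Finite-sample analysis of tuned imputations

### 3.1 Tuning an imputation on the prediction loss

Given $Q$ and $\mathcal A$, the *tuned procedure* is as follows.

1. Draw $N$ uniformly in $[n/2]$. Complete the first $N$ rows with $Q$ to obtain a table $D$.
2. Train on $D$ and compute the validation loss $\mathcal L(D)=\sum_{i>n/2}(Y_i-\mathcal A_D(\widetilde X_i))^2$.
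3. With probability $e^{-\mathcal L(D)/4}$, return $\hat f=\mathcal A_D$. Otherwise start again.

The procedure uses the imputer and the learner as black boxes and has no free parameter. It returns a predictor trained on a single completed table. Only the law of that table matters below. Section 5 discusses computation.

### 3.2 A tuned imputer competes with all the others

**Theorem 3.1 (Comparison of imputers).** *For every law of $(X,M,Y)$, every learner and every imputer $Q$, the tuned procedure satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le\inf_{Q'}\ \min_{N\le n/2}\left\{3\,r_N(Q')+21\,\frac{N\kappa(Q'\|Q)+\log n}{n}\right\}.$$

The proof is in Appendix A.1. Take $Q'=Q^\star$. If a learner reaches excess risk $\varepsilon\le 1$ from $N$ complete rows, then it reaches $O(\varepsilon)$ from about $N+(1+N\kappa(Q))/\varepsilon$ incomplete ones. In particular, every imputer with finite error preserves the consistency of the learner.

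No assumption is made on the mechanism, so the law of the missing values need not be identifiable. Some prediction problems are exponentially hard even with complete training rows. The theorem says that holes in the training set add only a factor of order $1+\kappa/\varepsilon$.

The proof treats the missing entries of the first $N$ rows as the parameters of the predictor. Their true values form a good parameter. Describing them to someone who knows $Q$ costs $N\kappa(Q)$ nats, however complex the learner is, and the validation rows pay that cost. The small table must be large enough to train the learner, and the rest of the data large enough to determine the small table.

The inequality for exponential weights used here is standard [Zhang, 2006; Catoni, 2007]. Replacing a distribution by a small table selected with exponential weights is an idea of Blum et al. [2013] in differential privacy. Optimizing a small training set through a learner is known as dataset distillation [Wang et al., 2018]. What we add is the use of the imputer as the prior, and the fact that this gives the right rates for prediction with missing values.

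### 3.3 The number of patterns drops out

For each pattern $m$, let $\mathcal H_m$ be any class of functions $\mathbb R^{obs(m)}\to[-1,1]$, with pseudo-dimension $V_m$. The classes need not be related to one another. We use the *reduced-model learner* [Saar-Tsechansky and Provost, 2007]. Given a test row with pattern $m$, it keeps the columns $obs(m)$ of the table and runs least squares over $\mathcal H_m$ on all rows.

To cover MAR mechanisms, let $\Lambda_m\ge1$ satisfy
$$\mathbb E[(h-f_m)^2\mid M=m]\le\Lambda_m\,\mathbb E[(h-f_m)^2]\qquad\text{for all }h\in\mathcal H_m.$$
Under MCAR we always take $\Lambda_m=1$. The average complexity and the approximation error are
$$V=\sum_m p_m\Lambda_m(1+V_m),\qquad B=\sum_m p_m\Lambda_m\inf_{h\in\mathcal H_m}\mathbb E[(h-f_m)^2].$$

**Theorem 3.2 (Rate of tuned imputation).** *Under MAR, for every imputer $Q$, the tuned procedure with the reduced-model learner satisfies*
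$$\mathbb E\,\mathcal E(\hat f)\le C\left(B+\frac{V\log n}{n}+\sqrt{\frac{V\,\kappa(Q)\log n}{n}}\right).$$

The proof is in Appendix A.2. Under MCAR, $V$ is the complexity of *one* typical sub-model, and the pattern distribution is arbitrary.

As an example, suppose that the covariates are stored on $b$ bits and that each sub-model is a clipped ReLU network with $W$ weights and bounded depth. Then $V=O(W\log W)$ [Bartlett et al., 2019]. The imputer that draws uniform noise has $\kappa\le kb\log2$. Hence
$$n=\tilde O\!\left(\frac W\varepsilon+\frac{Wkb}{\varepsilon^2}\right)$$
incomplete rows suffice to come within $\varepsilon$ of the Bayes risk. The $2^d$ networks may all be different, and the test pattern may be contained in no training pattern. To our knowledge, this is the first bound polynomial in $d$ for general sub-models with no assumed sharing.

The reason is that the sub-models are not free to vary independently. They are conditional expectations under one joint law, and about $V/\varepsilon$ complete rows approximate all of them at once, on average over patterns. The lower bound of Ayme et al. [2022] is not contradicted, since it allows mechanisms that break this link. Nor does the theorem recover the complete-data regression function, which can take exponentially many incomplete rows [Kou et al., 2026].

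The coefficients $\Lambda_m$ are moderate in two MAR settings:

- If $P(M=m\mid X)\le\Lambda p_m$ for all $m$, one can take $\Lambda_m=\Lambda$.
- Suppose that $\mathbb E\exp\big(u^2/(\gamma\,\mathbb Eu^2)\big)\le2$ for every nonzero $u=h-f_m$, with $\gamma\ge2$. Conditionally on $M=m$, this expectation is at most $2/p_m$. Jensen's inequality then allows $\Lambda_m=\gamma\log(2/p_m)$. So $V\le\gamma(d+1)(1+\max_mV_m)$ under *every* MAR mechanism.

The square root in Theorem 3.2 cannot be avoided, even for the simplest mechanism.

**Theorem 3.3 (The geometric mean is optimal).** *Let $v\ge2$ be an integer, $\kappa_0\ge v/n$ and $d\ge1+(3+\log_2n)^2$. Let entries be MCAR, each missing independently with probability $1/2$, and let $Q$ impute uniformly on $[0,1]$. There are classes $\mathcal H_m$ with $V\le v$, and a finite family of laws with $B=0$ and $\kappa(Q)\le\kappa_0$, such that every estimator satisfies, under one of these laws,*
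$$\mathbb E\,\mathcal E(\hat f)\ge\frac1{200}\min\left\{1,\sqrt{\frac{v\kappa_0}{n}}\right\}.$$

The proof is in Appendix A.4. Together, the two theorems answer the question in our title. An imputer with $\kappa\le V/n$ already gives the complete-data rate. For $\kappa\ge\varepsilon$, the worst-case number of rows needed to reach a small excess risk $\varepsilon$ is
$$n=\tilde\Theta\big(V\kappa/\varepsilon^2\big).$$
Halving the excess log-loss of the imputer is thus worth as much as doubling the sample.

**Note on classification.** When $Y\in\{-1,1\}$, the excess misclassification rate of $\operatorname{sign}\hat f$ is at most $\sqrt{\mathcal E(\hat f)}$. The polynomial sample bounds therefore carry over.

## 4 Accuracy versus sample size: what a better imputation buys

Imputations are more often judged by their mean squared error than by their log-loss. Without regularity, this error says nothing. Shrinking the cube in Theorem 3.3 makes constant imputation as accurate as we please and leaves the lower bound unchanged. We therefore turn to regular sub-models. Throughout this section the mechanism is MCAR.

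### 4.1 Lowering the mean squared error, worth the trouble?

Let $\Phi$ be a deterministic imputation with $\mathbb E\|X-\Phi(\widetilde X)\|^2\le\tau^2$, and let $k>0$. Assume that each $\mathcal H_m$ contains $f_m$ and consists of $L$-Lipschitz functions. For a target excess risk $\varepsilon\in(0,1]$, put $\rho=L^2\tau^2/\varepsilon$.

**Theorem 4.1 (Logarithmic returns).**

*(i) Let $Q$ add independent Gaussian noise of variance $(\tau^2+\varepsilon/L^2)/k$ to each entry imputed by $\Phi$. The tuned procedure with the reduced-model learner has $\mathbb E\,\mathcal E(\hat f)\le C\varepsilon$ as soon as*
$$\frac n{\log n}\ge\frac V\varepsilon+\frac{Vk}{\varepsilon^2}\log(1+\rho).$$

*(ii) Let $v\ge2$ be an integer, $\varepsilon\le1/30$ and $64vd\le\rho\le e^{\varepsilon d}$. There are classes and a family of laws that meet the assumptions above, with $V\le v$ and $k=d-2$, over which every estimator has worst-case expected excess risk above $\varepsilon$ when*
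$$n\le c\,\frac{vd}{\varepsilon^2}\log\frac{\rho}{vd}.$$

The proof is in Appendix A.6. The two bounds match, up to the factor $\log n$, when in addition $\rho\ge(vd)^2$. In that range, dividing the squared error by ten merely subtracts a constant from a logarithm. This is a worst-case counterpart to the diminishing returns measured by Le Morvan and Varoquaux [2024].

### 4.2 Smooth sub-models: the learning curve has an elbow

Consider wide tables in which each row shows only a few covariates. Let $\mathcal P(d,s,\beta)$ be the set of MCAR laws such that $X\in[0,1]^d$, $|obs(M)|\le s$, and each $f_m$ with $p_m>0$ lies in the unit $\beta$-Hölder ball. Define
$$\varepsilon_{n,d}=\min\left\{1,\ \Big(\frac{d^s}{n}\Big)^{\frac{2\beta}{2\beta+s}},\ \Big(\frac dn\Big)^{\frac{2\beta}{4\beta+s}}\right\}.$$

**Theorem 4.2 (Minimax rate for Hölder sub-models).** *For $s\ge1$, $\beta>0$ and $d\ge2s$, with constants depending only on $s$ and $\beta$,*
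$$c\,\varepsilon_{n,d}\le\inf_{\hat f}\ \sup_{\mathcal P(d,s,\beta)}\mathbb E\,\mathcal E(\hat f)\le C\,\varepsilon_{n,d}\log n.$$

The proof is in Appendix A.7. The middle term is the rate of pattern-by-pattern regression, which is trivial until $n\approx d^s$. The last term is attained by tuned imputation and starts to decrease at $n\approx d$, for every $s$. It remains the smaller one until $n=d^{\,2s-1+s(s-1)/(2\beta)}$.

The closest earlier result we know concerns tensor completion. Ghadermarzy et al. [2017] estimate a convex combination of rank-one sign tensors of side $d$ at rate $\sqrt{d/n}$. Moments of binary covariates form such a tensor, so their rate is the analogue of ours for binary covariates and fixed $s$.

## 5 Joint tuning: hard to do without, and hard to do

Could a sufficiently clever first step replace tuning? Call *completion rule* any randomized map from the $n$ observed rows to a nonempty complete table with responses in $[-1,1]$. It may use the responses, fit any model, and stack many imputations. It has no access to the learner.

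**Proposition 5.1 (Two steps can be exponentially worse).** *Let $d=2s$ and $n\le2^{s-2}$. For every completion rule, there are an MCAR law and one-dimensional classes $\mathcal H_m\ni f_m$ such that:*

- *the reduced-model learner trained on the completed table has expected excess risk at least $1/2$;*
- *with the same learner and the uniform imputer, the tuned procedure has expected excess risk at most $21(d+\log n)/n$.*

The proof is in Appendix A.8. In the construction, the dependence between covariates is visible only through features that belong to the regression model. To the completion rule, the data look like noise. This proves, in a black-box sense, the advantage of joint learning suggested by Le Morvan et al. [2021].

The sampler of Section 3.1 can take exponential time. We do not expect any general method to be efficient. Recall the problem of learning parities with noise: recover $z\in\mathbb F_2^s$ from pairs $(u,\langle u,z\rangle+e)$, where $u$ is uniform and $e$ is an independent Bernoulli$(1/4)$ variable. It is widely conjectured to have no polynomial-time algorithm; the method of Blum et al. [2003] takes time $2^{O(s/\log s)}$.

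**Proposition 5.2 (Computational barrier).** *Consider MCAR problems with $X\in\{-1,1\}^d$ in which each $f_m$ is a multiple of $\prod_{j\in obs(m)}x_j$. Suppose that an algorithm trains and predicts in time polynomial in $d$, with expected excess risk at most $1/80$ on all these problems. Then noisy parities can be learned in polynomial time with probability at least $1/3$.*

The proof is in Appendix A.9. Theorem 3.2 solves these problems with $\tilde O(d)$ rows. Barak and Moitra [2016] found a similar gap between samples and computation in tensor completion.

## 6 Conclusion

Once imputed values are tuned for prediction, the quality of the imputer determines the sample size in a simple way. The worst-case cost is proportional to its excess log-loss, and for Lipschitz sub-models it is logarithmic in its mean squared error. Under MCAR, the number of patterns is then no statistical obstacle, for any family of sub-models.

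Our bounds are worst-case, assume a bounded response, and leave logarithmic gaps. Outside MAR, Theorem 3.1 reduces the problem to one with complete training rows but does not solve that problem. The main open direction is computational: for which learners and imputers can the tuning be done efficiently?

---

# Supplementary materials

## A Proofs

### A.1 Proof of Theorem 3.1

**An exponential moment.** Fix a predictor $f$ with values in $[-1,1]$. Put $u=f(\widetilde X)-\tilde f^\star(\widetilde X)$ and $\zeta=Y-\tilde f^\star(\widetilde X)$. The excess loss is
$$\Delta_f=(Y-f(\widetilde X))^2-\zeta^2=u^2-2u\zeta,$$
and its mean is $\mathcal E(f)$. Given $\widetilde X$, the variable $\zeta$ is centered and lies in an interval of length 2. Hoeffding's lemma gives
$$\mathbb E[e^{-\Delta_f/4}\mid\widetilde X]\le e^{-u^2/4+u^2/8}=e^{-u^2/8}\le1-\alpha u^2,\qquad \alpha=\frac{1-e^{-1/2}}4.$$
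The last step uses $u^2\le4$ and convexity. Therefore
$$\mathbb E\,e^{-\Delta_f/4}\le e^{-\alpha\mathcal E(f)}.\tag{1}$$

**The law of the accepted table.** Let $O$ denote the first $n/2$ observed rows, and let $\pi$ be the law, given $O$, of the table drawn in step 1. Let $Z(D)$ be one quarter of the total excess loss of $\mathcal A_D$ on the validation rows. It differs from $\mathcal L(D)/4$ by a term that does not depend on $D$. The accepted table thus has law $\hat\nu\propto e^{-Z}\pi$.

The Donsker–Varadhan formula states that, for bounded $g$,
$$\log\int e^g\,d\pi=\max_\nu\Big\{\int g\,d\nu-\mathrm{KL}(\nu\|\pi)\Big\},$$
with the maximum attained at $\nu\propto e^g\pi$. Taking $g=-Z$ shows that $\hat\nu$ minimizes $\int Z\,d\nu+\mathrm{KL}(\nu\|\pi)$. Now take $g(D)=\frac{\alpha n}2\mathcal E(\mathcal A_D)-Z(D)$. For any $\nu$, the two facts give
$$\frac{\alpha n}2\int\mathcal E(\mathcal A_D)\,d\hat\nu\le\int Z\,d\nu+\mathrm{KL}(\nu\|\pi)+\log\int e^g\,d\pi.\tag{2}$$
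The validation rows are independent of $O$. By (1) and Fubini's theorem, $\mathbb E\int e^g\,d\pi\le1$. By Jensen's inequality, the last term of (2) has nonpositive mean.

**The comparison table.** Fix $N$ and $Q'$. Let $\nu$ be the law, given $O$, of the first $N$ rows completed with $Q'$. It does not depend on the validation rows, so
$$\mathbb E\int Z\,d\nu=\frac n8\,r_N(Q').$$
The prior gives mass $2/n$ to tables of length $N$, and both laws complete the rows independently. Hence
$$\mathbb E\,\mathrm{KL}(\nu\|\pi)=\log(n/2)+N\kappa(Q'\|Q).$$
Taking expectations in (2) yields
$$\mathbb E\,\mathcal E(\hat f)\le\frac{r_N(Q')}{4\alpha}+\frac2\alpha\cdot\frac{N\kappa(Q'\|Q)+\log n}n.$$
Finally, $1/(4\alpha)<3$ and $2/\alpha<21$. ∎

### A.2 Proof of Theorem 3.2

We use the following classical bound.

**Lemma A.1** [Györfi et al., 2002, Theorem 11.5]**.** *Consider $N$ independent copies of a pair (input, response), with response in $[-1,1]$ and regression function $f$. Let $\hat h$ be the least squares estimator over a class $\mathcal H$ of $[-1,1]$-valued functions with pseudo-dimension $V_0$. Then, in the $L^2$ norm of the input law,*
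$$\mathbb E\|\hat h-f\|^2\le2\inf_{h\in\mathcal H}\|h-f\|^2+C\,\frac{(1+V_0)\log(eN)}N.$$

**Lemma A.2.** *Suppose that $r_N(Q')\le C(A+V\log n/N)$ for all $N\le n/2$, with $V\ge1$, and that $\kappa(Q'\|Q)\le\kappa$. Then the procedure tuned from $Q$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le C'\left(A+\frac{V\log n}n+\sqrt{\frac{V\kappa\log n}n}\right).$$

*Proof.* Put $w=V\log n\ge1$. If $\kappa>n$, the claim follows from $\mathcal E\le4$. Otherwise let $N_0=\sqrt{wn/\kappa}\in[1,\infty]$ and $N=\min(\lceil N_0\rceil,n/2)$. Then $N\le2N_0$, and
$$\frac wN+\frac{N\kappa}n\le\frac{2w}n+3\sqrt{\frac{w\kappa}n}.$$
Theorem 3.1 and $\log n\le w$ conclude. ∎

*Proof of the theorem.* A row completed with $Q^\star$ has the law of $(X,M,Y)$. For each $m$, the fit $\hat h_m$ is therefore a least squares estimator on $N$ independent copies of $(X_{obs(m)},Y)$. Its regression function is $f_m$. Under MAR, for a fixed table $D$,
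$$\mathcal E(\mathcal A_D)=\sum_mp_m\,\mathbb E[(\hat h_m-f_m)^2\mid M=m]\le\sum_mp_m\Lambda_m\,\mathbb E[(\hat h_m-f_m)^2].$$
Lemma A.1 gives $r_N(Q^\star)\le2B+CV\log n/N$. Apply Lemma A.2 with $Q'=Q^\star$. ∎

### A.3 A testing lemma

The lower bounds of Theorems 3.3, 4.1 and 4.2 use this form of Assouad's method [see Tsybakov, 2009].

**Lemma A.3.** *Let $(P_\sigma)$ be laws indexed by $\sigma\in\{-1,1\}^I$, with $I$ finite. Let $(E_\iota)_{\iota\in I}$ be disjoint sets of incomplete rows, and let $\chi_\iota$ be functions with values $\pm1$. Assume that:*

1. *the law of $\widetilde X$ restricted to $E_\iota$ does not depend on $\sigma$, and has mass $w_\iota$;*
2. *the Bayes predictor of $P_\sigma$ equals $a\sigma_\iota\chi_\iota$ on $E_\iota$;*
3. *if $\sigma$ and $\sigma'$ differ in one coordinate, the laws of $(\widetilde X,Y)$ have KL divergence at most $1/(2n)$.*

*Then every estimator satisfies $\max_\sigma\mathbb E_\sigma\,\mathcal E(\hat f)\ge\frac{a^2}2\sum_\iota w_\iota$.*

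*Proof.* When $w_\iota>0$, let $\hat\theta_\iota$ be the mean of $\hat f\chi_\iota$ over $E_\iota$. By the first condition, it is a statistic. By Jensen's inequality and the second condition,
$$\mathcal E(\hat f)\ge\sum_\iota w_\iota(\hat\theta_\iota-a\sigma_\iota)^2.$$
Fix all signs except $\sigma_\iota$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Moreover, $\frac12[(\theta-a)^2+(\theta+a)^2]\ge a^2$ for all $\theta$. Integrating this against the minimum of the two laws shows that $\mathbb E_\sigma(\hat\theta_\iota-a\sigma_\iota)^2$ is at least $a^2/2$ on average over $\sigma_\iota$. Average over the other signs and sum over $\iota$. ∎

### A.4 Proof of Theorem 3.3

Put
$$\varepsilon=\min\Big\{1,\sqrt{v\kappa_0/n}\Big\},\qquad a=\frac{\sqrt\varepsilon}2,\qquad K=\Big\lceil\frac{n\varepsilon}v\Big\rceil,\qquad t=\lceil\log_2K\rceil+2.$$
Then $\varepsilon\le\kappa_0$, $K\le n$ and $t^2\le d-1$. The number $\lambda=K2^{-t}$ lies in $(1/8,1/4]$. Write $S=obs(M)$.

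**Sets that are often observed alone.** Draw $T_1,\dots,T_K$ independently and uniformly among the $t$-subsets of $\{2,\dots,d\}$. For $\ell\ne\ell'$, summing over the subsets of $T_\ell$ that are contained in $T_{\ell'}$ gives
$$\mathbb E\,2^{|T_\ell\cap T_{\ell'}|}\le\sum_{i=0}^t\binom ti\Big(\frac t{d-1}\Big)^i\le e.$$
The probability that exactly one $T_\ell$ lies in $S$ is at least
$$\sum_\ell P(T_\ell\subset S)-\sum_{\ell\ne\ell'}P(T_\ell\cup T_{\ell'}\subset S).$$
The mean of this expression over the sets is at least $\lambda-e\lambda^2\ge0.08$. Fix sets for which the probability is at least $0.08$.

**The laws.** Let $\mu$ be uniform on $[0,1]^d\times\{-1,1\}$. Let $J=\lceil vx_1\rceil$, and let $\xi_{j,\ell}=\pm1$ encode the $\ell$-th binary digit of $x_j$. Put $\chi_\ell=\prod_{j\in T_\ell}\xi_{j,\ell}$. Different $\chi_\ell$ use different digits. Under $\mu$, they are thus independent uniform signs, independent of $(J,y)$. For $\sigma\in\{-1,1\}^{[K]\times[v]}$, define
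$$\frac{dP_\sigma}{d\mu}(x,y)=\prod_{\ell=1}^K(1+a\,\sigma_{\ell,J}\,y\,\chi_\ell).$$
If $T_\ell\not\subset S$, the $\ell$-th factor contains an unobserved digit that occurs in no other factor. So, given $S$, the density of $(X_{S\cup\{1\}},Y)$ is
$$\prod_{\ell:\,T_\ell\subset S}(1+a\,\sigma_{\ell,J}\,y\,\chi_\ell).\tag{3}$$

**The imputation error.** By MCAR and the chain rule for the KL divergence,
$$\kappa(Q)\le\mathrm{KL}(P_\sigma\|\mu)\le Ka^2\le\frac{n\varepsilon^2}{4v}+\frac\varepsilon4\le\kappa_0.$$

**The classes.** Let $\mathcal H_m$ be the set of sub-models $f_m$ obtained as $\sigma$ varies, so that $B=0$. Let $K_m$ count the indices $\ell$ with $T_\ell\subset obs(m)$. By (3), $|\mathcal H_m|\le2^{vK_m}$, and hence $V_m\le vK_m$. Since $\mathbb EK_M=\lambda$, we obtain $V\le1+v/4\le v$.

**Testing.** For $(\ell,i)\in[K]\times[v]$, let $E_{\ell,i}$ be the event that $1\in S$, that $J=i$, and that $\ell$ is the only index with $T_\ell\subset S$. These events are disjoint, with total probability at least $0.04$. By (3), the law of $\widetilde X$ on $E_{\ell,i}$ does not depend on $\sigma$, and the Bayes predictor there is $a\sigma_{\ell,i}\chi_\ell$.

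Flip the sign $\sigma_{\ell,i}$. Revealing $X_1$ can only increase the KL divergence between the two observed laws. By (3), this divergence is therefore at most
$$\frac{2^{-t}}v\,a\log\frac{1+a}{1-a}\le\frac{3a^2}{4Kv}\le\frac3{16n}.$$
Here we used $\log\frac{1+a}{1-a}\le3a$ for $a\le1/2$. Lemma A.3 gives the lower bound $0.02\,a^2=\varepsilon/200$. ∎

### A.5 Laws with prescribed margins

The previous construction stores many digits in each covariate, which regular sub-models cannot read. We need laws in which a single sign serves many patterns. For a function $g$ on the discrete cube, write $\hat g(U)=\mathbb E[g(\xi)\prod_{i\in U}\xi_i]$, with $\xi$ uniform. The next lemma is a classical duality argument.

**Lemma A.4.** *For any real numbers $(c_U)_{|U|\le r}$, there is a function $g$ such that $\hat g(U)=c_U$ for all $|U|\le r$, and $\|g\|_\infty\le e^r(\sum_Uc_U^2)^{1/2}$.*

*Proof.* A polynomial $P$ of degree at most $r$ on the cube satisfies $\|P\|_2\le e^r\|P\|_1$ [O'Donnell, 2014, Theorem 9.22]. On these polynomials, the linear form $P\mapsto\sum_Uc_U\hat P(U)$ is thus bounded by $e^r(\sum_Uc_U^2)^{1/2}\|P\|_1$. By the Hahn–Banach theorem, it extends to $L^1$ with the same bound. Let $g$ be the function that represents the extension. ∎

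Fix positive integers $s,q,b,R$ and a number $a\in(0,1/2]$. Put $d'=\lfloor d/2\rfloor$. We arrange the covariates as follows.

- The first $d'$ coordinates are *senders* and the next $d'$ are *receivers*. A leftover coordinate equals 0 and is never observed.
- Each sender or receiver $j$ carries an index $J_j\in[q]$. A sender also carries one sign $\xi_j$, and a receiver carries $b$ signs $\xi_{j,1},\dots,\xi_{j,b}$. The value $X_j$ is a fixed injective encoding of what $j$ carries.
- We are given families $\mathcal U_1,\dots,\mathcal U_b$, each made of $R$ distinct sets of $s-1$ senders. No sender occurs in two families. If $s=1$, then $b=R=1$.
- The mechanism is MCAR. The observed set is uniform among the $bRd'$ sets $T=U\cup\{j\}$, where $U\in\mathcal U_\ell$ for some $\ell$ and $j$ is a receiver. For such a set, put $\chi_T=\xi_{j,\ell}\prod_{i\in U}\xi_i$.

**Lemma A.5.** *Assume that $e^{2(s-1)}Ra^2\le1$. For each array of signs $\sigma=(\sigma_{T,\mathbf i})$ with $\mathbf i\in[q]^T$, there is a law $P_\sigma$ whose sub-model on each observed set $T$ is $a\,\sigma_{T,J_T}\,\chi_T$. If moreover*
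$$6na^2\le bRd'q^s,\tag{4}$$
*then every estimator has expected excess risk at least $a^2/2$ under some $P_\sigma$.*

*Proof.* Draw $Y\in\{-1,1\}$, the indices $J$ and the sender signs $\xi$ uniformly and independently. For each receiver $j$, each $\ell\in[b]$ and each value of $J$, apply Lemma A.4 with $r=s-1$. It gives a function $g_{j,\ell,J}$ of the signs of the senders occurring in $\mathcal U_\ell$, such that:

- $|g_{j,\ell,J}|\le1$;
- its coefficient at $U\in\mathcal U_\ell$ is $a\sigma_{T,J_T}$, where $T=U\cup\{j\}$;
- its other coefficients of degree at most $s-1$ vanish.

Given $(Y,J,\xi)$, draw the receiver signs independently, with $\xi_{j,\ell}$ of mean $Yg_{j,\ell,J}(\xi)$.

Let $T=U\cup\{j\}$ with $U\in\mathcal U_\ell$. With respect to the uniform law, the signs of receiver $j$ have conditional density
$$\prod_{\ell'=1}^b\big(1+\xi_{j,\ell'}\,y\,g_{j,\ell',J}(\xi)\big).$$
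Average this over the senders outside $U$. The factors involve disjoint sets of senders, so they can be averaged separately. For $\ell'\ne\ell$, the function $g_{j,\ell',J}$ averages to 0. The function $g_{j,\ell,J}$ averages to $a\sigma_{T,J_T}\prod_{i\in U}\xi_i$. The result depends on $J$ only through $J_T$. Hence $(X_T,Y)$ has density
$$1+a\,\sigma_{T,J_T}\,y\,\chi_T$$
with respect to the uniform law on its possible values. So $X_T$ is uniform and the sub-model is as stated.

The events $\{obs(M)=T,\ J_T=\mathbf i\}$ form a partition, and each has mass $w=1/(bRd'q^s)$. Flipping one sign of $\sigma$ changes the observed law by a KL divergence of $wa\log\frac{1+a}{1-a}\le3wa^2$. Under (4), this is at most $1/(2n)$. Lemma A.3 concludes. ∎

### A.6 Proof of Theorem 4.1

**Part (i).** Put $\delta=\varepsilon/L^2$. Let $Q'$ draw from $Q^\star$ and then add independent Gaussian noise of variance $\delta/k$ to each imputed entry. Convexity of the KL divergence and the formula for two Gaussians give
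$$\kappa(Q'\|Q)\le\frac12\,\mathbb E\sum_{j\in mis(M)}\left[\log\frac{\tau^2+\delta}\delta+\frac{\delta+k\,(X_j-\Phi_j(\widetilde X))^2}{\tau^2+\delta}-1\right]\le\frac k2\log(1+\rho).$$

A row completed with $Q'$ has the law of $(X',M,Y)$, where $X'=X+\sqrt{\delta/k}\,M\odot G$ and $G$ is an independent standard Gaussian vector. We have $\mathbb E\|X'-X\|^2=\delta$. Under MCAR, $X'-X$ is independent of $(X,Y)$.

Fix a pattern $m$, and put $S=obs(m)$ and $f'=\mathbb E[Y\mid X'_S]$. By this independence, $f'=\mathbb E[f_m(X_S)\mid X'_S]$. Since $f_m$ is $L$-Lipschitz, $\|f'-f_m(X'_S)\|_2^2\le L^2\delta=\varepsilon$. By Lemma A.1, the fit $\hat h_m$ on $N$ such rows satisfies
$$\mathbb E\|\hat h_m(X'_S)-f'\|_2^2\le2\varepsilon+C\,\frac{(1+V_m)\log(eN)}N.$$
Both $\hat h_m$ and $f_m$ are $L$-Lipschitz, so the triangle inequality gives
$$\|\hat h_m(X_S)-f_m(X_S)\|_2\le\|\hat h_m(X'_S)-f'\|_2+3\sqrt\varepsilon.$$
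Squaring and averaging over $m$ yields $r_N(Q')\le C(\varepsilon+V\log n/N)$. Lemma A.2 concludes.

**Part (ii).** We apply Lemma A.5 with
$$s=2,\quad a^2=4\varepsilon,\quad q=\lfloor\sqrt{v-1}\rfloor,\quad R=\Big\lfloor\frac1{4e^2\varepsilon}\Big\rfloor,\quad b=\Big\lfloor\log_4\frac\rho{vd}\Big\rfloor-2.$$
The assumptions give $a\le1/2$, $q^2\ge v/8$, $R\ge1/(8e^2\varepsilon)$ and $b\ge\frac14\log_4\frac\rho{vd}>0$. They also give $bR\le\log\rho/(29\varepsilon)\le d'$. So there are $b$ disjoint families of $R$ single senders.

Each coordinate takes at most $q2^b$ values. Encode them as consecutive multiples of $\eta=\tau/(q2^b\sqrt d)$, starting from 0. Then $|X_j|\le\tau/\sqrt d$, so imputing by zero has mean squared error at most $\tau^2$.

On this grid, each sub-model takes the values $\pm a$. Its squared Lipschitz constant is at most
$$\frac{4a^2}{\eta^2}=\frac{16\,\varepsilon\,d\,q^24^b}{\tau^2}\le L^2.$$
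Extend it to an $L$-Lipschitz function on $\mathbb R^2$ and clip it to $[-1,1]$. Let $\mathcal H_m$ consist of the $2^{q^2}$ functions obtained as $\sigma$ varies. Then $V\le1+q^2\le v$.

Condition (4) holds whenever $n\le c\,vd\,\varepsilon^{-2}\log(\rho/(vd))$. Lemma A.5 then gives an expected excess risk of at least $2\varepsilon$. ∎

### A.7 Proof of Theorem 4.2

Constants in this proof depend on $s$ and $\beta$. For an integer $q$, split $[0,1]^{obs(m)}$ into cubes of side $1/q$. Let $\mathcal H_m$ consist of the functions that are polynomials of degree less than $\beta$ on each cube, clipped to $[-1,1]$. Then $V_m\le Cq^s$. By Taylor's formula, $\mathcal H_m$ approximates $f_m$ uniformly within $Cq^{-\beta}$. The zero predictor has excess risk at most 1, so it remains to attain the other two terms of $\varepsilon_{n,d}$.

**Pattern-by-pattern upper bound.** Suppose that $n\ge d^s$. Fit $\mathcal H_m$ on the $n_m$ rows with pattern $m$, and predict 0 if there are none. Given $n_m$, Lemma A.1 bounds the error on this pattern by $C(q^{-2\beta}+q^s\log n/(1+n_m))$. We have $\mathbb E[1/(1+n_m)]\le1/(np_m)$, and there are at most $(2d)^s$ patterns. The excess risk is therefore at most
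$$C\Big(q^{-2\beta}+\frac{d^sq^s\log n}n\Big).$$
Choose $q=\lceil(n/d^s)^{1/(2\beta+s)}\rceil$.

**Tuned upper bound.** Suppose that $n\ge d$. Round every covariate to a regular grid of $G=\lceil n^{1/\min(\beta,1)}\rceil$ points, and call the result $X^\circ$. The rounded problem is MCAR. For $S=obs(m)$, its sub-model is $\mathbb E[f_m(X_S)\mid X^\circ_S]$. This is within $C/n$ of both $f_m(X_S)$ and $f_m(X^\circ_S)$.

The uniform imputer on the grid has $\kappa\le d\log G\le Cd\log n$. Apply Theorem 3.2 to the rounded problem. The resulting excess risk in the original problem is at most
$$C\left(q^{-2\beta}+\frac1{n^2}+\frac{q^s\log n}n+\sqrt{\frac{q^sd}n}\,\log n\right).$$
The choice $q=\lceil(n/d)^{1/(4\beta+s)}\rceil$ gives $C(d/n)^{2\beta/(4\beta+s)}\log n$.

**Lower bound.** We apply Lemma A.5 with $b=1$ and
$$q=\big\lceil\varepsilon_{n,d}^{-1/(2\beta)}\big\rceil,\qquad a=c_0q^{-\beta},\qquad R=\min\left\{\binom{d'}{s-1},\ \Big\lfloor\frac1{e^{2(s-1)}a^2}\Big\rfloor\right\},$$
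where $c_0\le e^{-s}$ is a small constant. Use the encoding $X_j=(J_j-\frac12+\frac14\xi_j)/q$. Fix a smooth function $\psi$, compactly supported in $(-\frac12,\frac12)$, with $\psi(\pm\frac14)=\pm1$. The sub-model on $T$ agrees almost surely with
$$x\mapsto a\sum_{\mathbf i\in[q]^T}\sigma_{T,\mathbf i}\prod_{j\in T}\psi\Big(qx_j-i_j+\frac12\Big).$$
The terms have disjoint supports, so the $\beta$-Hölder norm is at most $Caq^\beta=Cc_0$. For $c_0$ small, all the laws $P_\sigma$ belong to $\mathcal P(d,s,\beta)$.

It remains to check (4). We have $Rd'\ge c\min(d^s,d/a^2)$. The choice of $q$ gives $q^{2\beta+s}\ge n/d^s$ and $q^{4\beta+s}\ge n/d$. Hence
$$\frac{na^2}{Rd'q^s}\le C\max\left\{\frac{na^2}{d^sq^s},\ \frac{na^4}{dq^s}\right\}\le Cc_0^2.$$
This is at most $1/6$ for $c_0$ small. The minimax risk is then at least $a^2/2\ge c\,\varepsilon_{n,d}$. ∎

### A.8 Proof of Proposition 5.1

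**The laws and the classes.** Split $[0,1)$ into $G=2dn^2$ equal cells. For an array of signs $\omega\in\{-1,1\}^{[d]\times[G]}$, let $\psi_j$ equal $\omega_{j,g}$ on the left half of cell $g$ and $-\omega_{j,g}$ on its right half. Extend $\psi_j$ periodically to $\mathbb R$.

Let $U_1,\dots,U_s$ be independent uniform signs, and put $Y=\prod_\ell U_\ell$. Given $U$, draw the $X_j$ independently, with $X_j$ uniform on $\{x\in[0,1):\psi_j(x)=U_{\lceil j/2\rceil}\}$. The pattern is uniform among the $2^s$ patterns that reveal exactly one coordinate of each pair $\{2\ell-1,2\ell\}$. For these patterns, set
$$\varphi_m(x)=\prod_{j\in obs(m)}\psi_j(x_j),\qquad\mathcal H_m=\{\theta\varphi_m:|\theta|\le1\}.$$
Then $X_{obs(m)}$ is uniform on $[0,1)^s$, and $Y=\varphi_m(X)$. So $f_m=\varphi_m\in\mathcal H_m$.

On a table $(x_i,y_i)_{i\le N}$, least squares returns the coefficient $\hat\theta_m=\frac1N\sum_iy_i\varphi_m(x_i)$. The excess risk is $2^{-s}\sum_m(1-\hat\theta_m)^2$.

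**The tuned procedure.** One true complete row gives $\hat\theta_m=1$ for all $m$, so $r_1(Q^\star)=0$. Given the observed entries, the $s$ missing ones are independent and uniform on sets of measure $1/2$. The uniform imputer thus has $\kappa=s\log2\le d$. Theorem 3.1 with $N=1$ gives the claimed bound for every $\omega$.

**The completion rule.** Draw $\omega$ uniformly. With probability at least $1-dn^2/(2G)=3/4$, no two rows have observed entries in the same column and the same cell. Condition on such a sample.

Row $i$ fixes the product of the signs $\omega_{j,g}$ over a set $W_i$ of $s$ positions $(j,g)$. These sets are disjoint. The conditional law of $\omega$ is uniform subject to these $n$ constraints. Conditioning further on the completed table does not change this law, because the rule has no other access to $\omega$.

Let $m$ be a pattern absent from the sample, and let $x$ be any point. Up to a known sign, $\varphi_m(x)$ is the product of $\omega$ over a set $W$ of $s$ positions. The set $W$ differs from every $W_i$, since it uses a different set of columns. There is a change of signs that preserves the constraints and reverses $\varphi_m(x)$:

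- If $W$ has a position outside $\bigcup_iW_i$, flip the sign at that position.
- Otherwise, $W$ meets some $W_i$ without containing it. Flip one sign in $W\cap W_i$ and one in $W_i\setminus W$.

Hence $\varphi_m(x)$ has conditional mean 0. So does $\hat\theta_m$, and $(1-\hat\theta_m)^2$ has conditional mean at least 1. At least three quarters of the patterns are absent from the sample. The expected excess risk, averaged over $\omega$, is thus at least $9/16$. Some $\omega$ attains this value or more. ∎

### A.9 Proof of Proposition 5.2

Let $d=2s$ and $z\in\mathbb F_2^s$. With $U_1,\dots,U_s$ independent uniform signs and $e$ an independent Bernoulli$(1/4)$ variable, set
$$X_{2\ell-1}=U_\ell,\qquad X_{2\ell}=(-1)^{z_\ell}U_\ell,\qquad Y=(-1)^e\prod_\ell U_\ell.$$
Draw $u$ uniformly in $\{0,1\}^s$, and observe the coordinates $2\ell-1+u_\ell$. The observed values $x$ are uniform and independent of $(u,e)$, and
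$$Y=(-1)^{\langle u,z\rangle+e}\prod_jx_j.$$
An incomplete labeled row can therefore be simulated from one noisy parity sample. The sub-model for pattern $u$ is $\frac12(-1)^{\langle u,z\rangle}\prod_jx_j$, which has the required form.

By Markov's inequality, the algorithm achieves $\mathcal E(\hat f)\le1/40$ with probability at least $1/2$. A prediction of the wrong sign, or equal to zero, is at squared distance at least $1/4$ from the sub-model. On that event, the sign of $\hat f\cdot\prod_jx_j$ thus equals $(-1)^{\langle u,z\rangle}$ with probability at least $0.9$ over uniform $(u,x)$.

Evaluate this sign at a uniform $u$ and at the same vector with coordinate $\ell$ flipped. The product of the two results equals $(-1)^{z_\ell}$ with probability at least $0.8$. A majority vote over $O(\log(2s))$ independent trials per coordinate recovers $z$ with probability at least $2/3$. The overall success probability is at least $1/3$. ∎
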